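# The Probability Signature Determines the Trained Network: An Exact Law for Memorization and Generalization under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network trained on a corrupted modular-addition table can fit every wrong label and still compute the right sum on unseen pairs. Other values of the weight decay make it only memorize, or make it correct the wrong labels. We derive these behaviors from the data distribution, for wide networks with a bounded smooth activation, trained to stationarity by noisy gradient descent on the square loss. Our main theorem covers every binary operation on $P$ symbols and every independent label noise, provided the labels are balanced. It needs only $N\gg P\log P$ of the $P^2$ entries. On unseen pairs, the output converges to a deterministic function computed from the probability signature by a convex program. On training pairs, it converges to an explicit mixture of that function and the observed label. For modular addition and XOR we solve the program and obtain sharp boundaries between memorization, coexistence and label correction. We also prove that the training loss and the excess test risk can vanish together at every noise rate below one.

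## 1 Introduction

Modular addition with corrupted labels asks a network to do two things. The clean examples follow a rule, while the corrupted ones can only be stored. Doshi et al. (2024) and Liu and Lu (2026) found that one two-layer network can do both. Wang et al. (2026, Figure 1) show how the outcome depends on weight decay. As the decay grows, the network first memorizes, then both memorizes and generalizes, then corrects the noisy labels, and finally fails to learn.

Wang et al. propose to predict such behavior from *probability signatures*, the conditional statistics of the training distribution. They show that at small, fixed weights, the gradient is a signature term plus a centered sampling error. This estimate does not reach the trained network. Weights that store wrong labels depend strongly on the sampling error, so that error cannot be averaged away.

We carry the signature approach through to the end of training:
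$$
\text{probability signature}\ \Longrightarrow\ \text{one convex program}\ \Longrightarrow\ \text{outputs on clean, corrupted and unseen pairs}.
$$
This lets us answer three questions. Why do stored wrong labels leave the test predictions intact? Which weight decays allow the rule to be learned? How many examples are needed? We study the stationary law of noisy gradient descent, with both layers trained and polynomial width.

The paper has three main results.

- **A general law.** For every balanced signature, the trained network is asymptotically a deterministic predictor plus a lookup table on the training set (Theorem 1).
- **The phase diagram.** For modular addition and XOR with noise rate $\alpha$, the predictor is the true rule with amplitude $(1-\alpha-\beta_P\kappa)_+$. Here $\kappa$ is an explicit effective weight decay, and $\beta_P$ depends only on the activation and the clean table. Fourier neurons appear at the same threshold (Theorem 2).
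- **Benign overfitting.** An oracle inequality with leading constant one shows that the network can nearly interpolate noisy labels and still approach the Bayes risk. For abelian groups, $N\gg P\log P$ examples suffice (Theorem 3).

## 2 Related Work

**Grokking.** Power et al. (2022) observed delayed generalization on operation tables. The closest theoretical work is by Rubin et al. (2024), who treat grokking as an equilibrium phase transition under Langevin training. For modular addition they make a saddle-point calculation on the complete clean table. The picture of specialized neurons coexisting with a Gaussian population is theirs, as is the symmetry reduction to one scalar. We give proofs for incomplete and corrupted tables, where training and test outputs differ.

**Modular arithmetic.** Nanda et al. (2023) and Gromov (2023) identified Fourier circuits. He et al. (2026a,b) analyze their emergence on complete tables. Mohamadi et al. (2024) show that permutation-equivariant kernel methods need a constant fraction of the table. They also give a guarantee from about $P^{5/3}$ clean examples for norm-controlled quadratic networks. Probability signatures are due to Yao and Xu (2025).

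**Learning with corrupted labels.** The phases considered here were found experimentally by Doshi et al. (2024). Farné et al. (2026) study a teacher–student model of a rule with random exceptions. Frei et al. (2022) prove benign overfitting for networks whose input dimension exceeds the sample size. Here the sample size is much larger than the dimension. For fixed kernels, the decomposition into a regular predictor and a spiky remainder is well understood (Bartlett et al., 2021; Mei et al., 2022). Theorem 1 proves such a decomposition when the features are themselves learned from the noisy sample.

**Mean-field methods.** We use the free energy of Mei et al. (2018) and its interpretation as kernel learning (Takakura and Suzuki, 2024). Our finite-width estimate is in the spirit of Nitanda (2024). Generalization has been bounded through leave-one-out perturbations by Aminian et al. (2023), and through per-example mutual information by Bu et al. (2020). We need both devices with their exact leading constants, because our generalization gap does not vanish.

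## 3 Preliminaries

### 3.1 Settings

**Data.** Let $|\Omega|=P$. Each pair $x=(a,b)\in\Omega^2$ receives an independent label $z_x\in\Omega$, whose law may depend on $x$ in any way. We assume only that the labels are *balanced*: $\sum_x\mathbb P(z_x=c)=P$ for each $c$. The target is $y_x=e_{z_x}-\mathbf 1/P$.

Independently, each pair enters the training set $S$ with probability $\rho\le0.9$. Put $N=\rho P^2$ and $n=N/P$. Throughout,
$$P\to\infty,\qquad n/\log P\to\infty,$$
and all statements are for sufficiently large $P$. We write $\mathbb E_{\rm train}$ and $\mathbb E_{\rm test}$ for the expectation over the data, the weights and a uniform pair $x$, conditioned on $x\in S$ and $x\notin S$ respectively.

**Model.** The network of width $D$ is
$$f_D(a,b)=D^{-1}W\sigma(Ue_a+Ve_b)\in\mathbb R^P .$$
The activation is nonconstant and $C^2$, with $|\sigma|\le1$ and bounded $\sigma',\sigma''$. Examples are $\tanh$ and a smoothly clipped ReLU. For independent standard Gaussians $u,v$, let $\sigma_1(u)=\mathbb E_v\sigma(u+v)$, $\sigma_0=\mathbb E\sigma(u+v)$, and
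$$\psi(u,v)=\sigma(u+v)-\sigma_1(u)-\sigma_1(v)+\sigma_0,\qquad k=\mathbb E\psi^2 .$$
Since $\sigma$ is not affine, $0<k\le1$.

**Training.** With $L=\frac1{2N}\sum_{x\in S}|f_D(x)-y_x|^2$, we run
$$
\begin{aligned}
dW&=-(D\nabla_WL+\lambda W)\,dt+\sqrt{2\tau}\,dB,\\
d(U,V)&=-\big(D\nabla_{U,V}L+\tau\cdot(U,V)\big)\,dt+\sqrt{2\tau}\,dB'.
\end{aligned}
$$
The first-layer decay fixes the unit scale of the embeddings, and $\lambda$ is the weight decay that we vary. The drift of $\|W\|^2$ is bounded above, and the drift of $(U,V)$ grows at most linearly for bounded $W$. Hence the diffusion does not explode, and its law converges to its Gibbs law. *The trained network* means a sample from this stationary law.

We parametrize decay and temperature by $\lambda=k\ell/N$ and $\tau=\vartheta^2\rho/k$. The results involve the *memorization weight* and the *effective weight decay*,
$$m=\frac1{1+\ell},\qquad \kappa=\vartheta\big(\ell^{1/2}+\ell^{-1/2}\big).$$
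We also use
$$A=\sqrt{\tau/\lambda}=\frac{\vartheta n}{k\sqrt\ell},\qquad r=N\sqrt{\tau\lambda}=\vartheta\sqrt\ell\,n,\qquad q=\frac1{r+Ak}=\frac1{\kappa n}.$$
Thus $qAk=m$ and $qr=1-m$.

### 3.2 Probability signatures

An *array* is a map $\Omega^2\to\mathbb R^P$, also viewed as a $P^2\times P$ matrix. We write $\|\cdot\|$ for its Frobenius norm and $\|\cdot\|_S$ for that of its restriction to $S$. The words row and column refer to fixed $a$ and fixed $b$. The *signature* is the array
$$\Phi(x)=\mathbb E\,y_x .$$
It is the joint signature of Wang et al. under uniform inputs, centered and multiplied by $P$.

Write a neuron as $(h,w)$, where $h=(u,v)\in\mathbb R^{2P}$ contains its input weights and $Aw$ is its output weight. Put $\sigma_h(a,b)=\sigma(u_a+v_b)$. A law $\mu$ on neurons has output $f_\mu(x)=A\,\mathbb E_\mu[w\,\sigma_h(x)]$. Let $\gamma$ denote the standard Gaussian law in any dimension. For an array $Q$, define
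$$g_Q(h)=Q^\top\sigma_h,\qquad \Lambda(Q)=\log\mathbb E_\gamma e^{\langle w,g_Q(h)\rangle}=\log\mathbb E_\gamma e^{|g_Q(h)|^2/2}.$$
The function $\Lambda$ is smooth, convex and nonnegative.

Let $\mu_Q$ have density $e^{\langle w,g_Q\rangle-\Lambda(Q)}$ with respect to $\gamma$, and let $\nu_Q$ be its $h$-marginal. Under $\mu_Q$, the law of $w$ given $h$ is $\mathcal N(g_Q(h),I)$. Therefore $f_{\mu_Q}=AK_QQ$, where $K_Q=\mathbb E_{\nu_Q}\sigma_h\sigma_h^\top$.

**Proposition 1 (Stationary network).** *For every dataset,*
$$
\mathcal V:=\min_\mu\Big\{\frac{\|y-f_\mu\|_S^2}{2r}+A\,\mathrm{KL}(\mu\|\gamma)\Big\}
=\max_{\operatorname{supp}Q\subseteq S}\Big\{\langle Q,y\rangle-\frac r2\|Q\|^2-A\Lambda(Q)\Big\}. \tag{1}
$$
*The optimizers are unique and $\mu=\mu_Q$. The output $f=f_\mu$ satisfies $y-f=rQ$ on $S$. There is a $D_0$, polynomial in $P,\ell^{\pm1},\vartheta^{\pm1}$, such that for $D\ge D_0$ the trained network satisfies*
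$$\mathbb E\|f_D-f\|^2\le P^{-2},\qquad \mathbb E\Big|\frac AD\sum_{d=1}^DH(h_d)-A\,\mathbb E_\mu H\Big|^2\le P^{-2}$$
*for each measurable $H$ with $|H|\le1$.*

*Proof.* See Appendix A.1.

From now on $D\ge D_0$.

## 4 Theoretical Analysis

### 4.1 The predictor derived from the signature

Put $\bar r=\kappa P(1-\rho m)=\kappa P-Ak$. Define
$$
\bar Q=\arg\max_Q\Big\{\langle Q,\Phi\rangle-\frac{\bar r}2\|Q\|^2-A\Lambda(Q)\Big\},\qquad F_\Phi=\Phi-\kappa P\,\bar Q, \tag{2}
$$
where $Q$ ranges over all arrays. This strictly concave program involves no sample.

By (1), it describes the same network trained on the complete table with soft labels $\Phi$, after $\lambda$ and $\tau$ are both multiplied by $(1-\rho m)/(1-m)$. The output of that network is
$$\bar f=\Phi-\bar r\bar Q=F_\Phi+Ak\bar Q .$$

### 4.2 The effect of sampling and noise

**Theorem 1 (Signature plus lookup table).** *Fix $\ell,\vartheta>0$. There is a constant $C=C(\sigma,\ell,\vartheta)$ such that, for every balanced signature,*
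$$
\begin{aligned}
\mathbb E_{\rm test}\,\big|f_D(x)-F_\Phi(x)\big|^2&\le C\,(P/N)^{1/12},\\
\mathbb E_{\rm train}\,\big|f_D(x)-m\,y_x-(1-m)F_\Phi(x)\big|^2&\le C\,(P/N)^{1/6}.
\end{aligned}
$$

*Proof.* See Appendix A.3.

No algebraic structure is assumed, and the operators formed from the signature need not commute. The errors are summed over all $P$ output coordinates, so they also control the predicted label whenever the limit has a margin.

The proof determines the exact price of memorization. To make the output at one pair move by $\Delta$ in response to that pair's label, the law of a neuron must carry about $|\Delta|^2/(2A^2k)$ units of information. These costs add over independent examples. Conversely, a lookup table can be stored at this price on top of the features selected by (2), without changing the output anywhere else. Storing the labels and learning the signature therefore decouple.

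## 5 Application of Probability Signature

### 5.1 Weight decay as a threshold: modular addition and XOR

Let $\Omega$ be the additive group of a finite field. This covers addition modulo a prime and bitwise XOR. Each label $a+b$ is replaced by a uniform label with probability $\alpha$, so
$$\Phi=(1-\alpha)T,\qquad T(a,b)=e_{a+b}-\mathbf 1/P .$$

We measure the energy of a neuron on matched frequencies by
$$\mathcal G(h)=\sum_{\chi\ne1}\Big|P^{-2}\sum_{a,b}\sigma_h(a,b)\,\overline{\chi(a)\chi(b)}\Big|^2\in[0,1],$$
where $\chi$ runs over the characters of $\Omega$. A Gaussian neuron has $\mathcal G\approx k/P$. We call a neuron a *Fourier neuron* if $\mathcal G>c_0$, where $c_0=c_0(\sigma)>0$ is a small constant fixed in Appendix A.4. Define $\beta_P>0$ by
$$\mathbb E_\gamma\big[e^{\beta_P^2P\mathcal G/2}\,\mathbf 1\{\mathcal G>c_0\}\big]=1. \tag{3}$$
This number depends only on $\sigma$ and the clean table.

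**Theorem 2 (Phase diagram).** *The numbers $\beta_P$ lie between two positive constants depending only on $\sigma$. Fix $\alpha\in[0,1)$ and $\ell,\vartheta>0$, and put*
$$t=\Big(1-\alpha-\beta_P\,\vartheta\,\big(\ell^{1/2}+\ell^{-1/2}\big)\Big)_+ .$$
*Then*
$$\mathbb E_{\rm test}|f_D(x)-tT(x)|^2\to0,\qquad \mathbb E_{\rm train}\Big|f_D(x)-\frac{y_x+\ell\,t\,T(x)}{1+\ell}\Big|^2\to0 .$$
*Moreover,*
$$\frac AD\,\mathbb E\sum_{d=1}^D\mathcal G(h_d)\,\mathbf 1\{\mathcal G(h_d)>c_0\}=\frac t{\beta_P}+o(1).$$

*Proof.* See Appendix A.4.

Clean training pairs are classified correctly with probability tending to one. Away from the phase boundaries, the other pairs behave as follows.

| Phase | Condition | Corrupted training pairs | Unseen pairs |
|---|---|---|---|
| Memorization | $t=0$ | observed label | output tends to $0$ |
| Coexistence | $0<t<1/\ell$ | observed label | true label |
| Correction | $t>1/\ell$ | true label | true label |

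Suppose $2\beta_P\vartheta<1-\alpha$. Then $t>0$ exactly for $\ell_-<\ell<\ell_+$, where
$$\sqrt{\ell_\pm}=\frac{1-\alpha\pm\sqrt{(1-\alpha)^2-4\beta_P^2\vartheta^2}}{2\beta_P\vartheta}.$$
Below $\ell_-$, memorization is so cheap that the remaining residual cannot sustain Fourier neurons. Just above $\ell_-$, the network enters coexistence. For small $\vartheta$, an interval of correction follows, and then a second interval of coexistence next to $\ell_+$. Above $\ell_+$ the rule is lost, and only a training output of amplitude $1/(1+\ell)$ remains.

Inside the window, the expected fraction of Fourier neurons has order $P/N$. Outside it, the fraction is $o(P/N)$.

The theorem includes $\tanh$. Wang et al. observe that $\tanh$ generalizes poorly and attribute this to $\sigma''(0)=0$. That obstruction is absent at stationarity in the present model.

### 5.2 The puzzle of coexistence

We next let the training loss tend to zero. Define
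$$\|F\|_\star=\inf\Big\{P^{-1/2}\sum_j|c_j|:\ F(a,b)=\sum_j\phi_j(a)\phi_j'(b)\,c_j,\ \ c_j\in\mathbb R^P,\ \ \|\phi_j\|_\infty,\|\phi'_j\|_\infty\le1\Big\}.$$

**Theorem 3 (Benign overfitting).** *There is a constant $C=C(\sigma)$ such that, for every balanced signature and all $\ell,\vartheta>0$ with $n\vartheta^2\ge1$,*
$$
\begin{aligned}
\mathbb E_{\rm train}|f_D(x)-y_x|^2&\le2\ell^2+P^{-2},\\
\mathbb E_{\rm test}\min\{1,|f_D(x)-\Phi(x)|^2\}&\le\inf_F\Big\{\frac{\|F-\Phi\|^2}{P^2}+C\kappa\|F\|_\star\Big\}+\frac C{\vartheta\sqrt n}+\frac Cn .
\end{aligned}
$$
*In particular, suppose $\|\Phi\|_\star\le B$ with $B\ge1$, and $s=PB^2/N\le1$. For $\ell=s^{1/5}$ and $\vartheta=s^{3/10}/B$, both errors are $O(s^{1/5})$.*

*Proof.* See Appendix A.5.

For any abelian group, $T(a,b)=P^{-1}\sum_{\chi\ne1}\chi(a)\chi(b)\bar\chi$. Separating real and imaginary parts gives $\|T\|_\star\le4$. By convexity, the same bound holds for every mixture of relabeled abelian group tables. This includes labels $a+b+\epsilon$ with any noise law for $\epsilon$.

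Thus, at any fixed uniform noise rate $\alpha<1$, the network can fit almost all corrupted labels and classify almost all unseen pairs correctly from $N\gg P\log P$ examples.

This sample size is optimal for the model up to the logarithm. If $N=O(P)$, a positive fraction of rows contain no example. The limiting output $f$ is the same on all these rows, so in each column it is correct on at most one of them.

## 6 Conclusion and Discussion

The probability signature determines the outputs of the trained network, including those on wrong labels. Sampling and noise have two effects at leading order: they rescale the regularization, and they add a lookup table. For modular addition and XOR, this gives exact conditions under which the rule is learned and the noise is stored or corrected.

**Limitations.** The results concern the stationary law. We do not bound the time needed to reach it, which may be exponential in $P$, and we do not describe the order in which examples are fitted. Our model uses the square loss, a bounded activation, gradient noise and separate decay rates for the two layers. The experiments of Wang et al. use cross-entropy, GELU and Adam, so the comparison with them is qualitative. Finally, we do not show that $\beta_P$ converges.

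## References

- G. Aminian, S. N. Cohen, Ł. Szpruch (2023). Mean-field analysis of generalization errors. arXiv:2306.11623.
- P. L. Bartlett, A. Montanari, A. Rakhlin (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- Y. Bu, S. Zou, V. V. Veeravalli (2020). Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*.
- D. Doshi, A. Das, T. He, A. Gromov (2024). To grok or not to grok: disentangling generalization and memorization on corrupted algorithmic datasets. *ICLR*.
- G. Farné, F. Boncoraglio, L. Zdeborová (2026). The rules-and-facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579.
- S. Frei, N. S. Chatterji, P. L. Bartlett (2022). Benign overfitting without linearity. *COLT*.
- A. Gromov (2023). Grokking modular arithmetic. arXiv:2301.02679.
- J. He, L. Wang, S. Chen, Z. Yang (2026a). On the mechanism and dynamics of modular addition. arXiv:2602.16849.
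- J. He, L. Wang, F. Zhang, S. Chen, Z. Yang (2026b). Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
- L. Liu, P. Lu (2026). Unveiling memorization–generalization coexistence. arXiv:2605.18022.
- S. Mei, T. Misiakiewicz, A. Montanari (2022). Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.*
- S. Mei, A. Montanari, P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
- M. A. Mohamadi, Z. Li, L. Wu, D. J. Sutherland (2024). Why do you grok? *ICML*.
- N. Nanda, L. Chan, T. Lieberum, J. Smith, J. Steinhardt (2023). Progress measures for grokking via mechanistic interpretability. *ICLR*.
- A. Nitanda (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
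- N. Rubin, I. Seroussi, Z. Ringel (2024). Grokking as a first order phase transition in two layer networks. *ICLR*.
- S. Takakura, T. Suzuki (2024). Mean-field analysis on two-layer neural networks from a kernel perspective. arXiv:2403.14917.
- Y. Wang, J. Yao, L. Liu, P. Lu, Z.-Q. J. Xu (2026). Probability-signature dynamics: unpacking modular addition learning within two-layer networks. arXiv:2610.11833.
- J. Yao, Z.-Q. J. Xu (2025). Probability signature: bridging data semantics and embedding structure in language models. Preprint.

## Appendix A: Proofs and Additional Details

We use four standard facts. The first is the Gibbs variational inequality
$$\mathbb E_\mu H\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^H. \tag{4}$$
Second, if changing coordinate $i$ changes $H$ by at most $c_i$, then (4) and the bounded-differences inequality give
$$\mathbb E_\nu H-\mathbb E_\gamma H\le\Big(\mathrm{KL}(\nu\|\gamma)\sum_ic_i^2\Big)^{1/2}. \tag{5}$$
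Third, the inequality $s\log s-s+1\ge\frac{3(s-1)^2}{2(s+2)}$ and Cauchy–Schwarz give
$$(\mathbb E_\mu\varphi-\mathbb E_{\mu'}\varphi)^2\le2\,\mathrm{KL}(\mu\|\mu')\max\{\mathbb E_\mu\varphi^2,\mathbb E_{\mu'}\varphi^2\}. \tag{6}$$
Finally, let $c\in\mathbb R^{\Omega^2}$, and let a dot denote summation over an index. Orthogonality of the terms defining $\psi$ gives
$$\mathbb E_\gamma\langle c,\sigma_h\rangle^2=k|c|^2+\operatorname{Var}(\sigma_1)\Big(\sum_ac_{a\cdot}^2+\sum_bc_{\cdot b}^2\Big)+\sigma_0^2c_{\cdot\cdot}^2. \tag{7}$$

Constants $c,C$ depend only on $\sigma$ unless stated otherwise.

### A.1 Proof of the stationary-network proposition

The dual objective in (1) is strictly concave and tends to $-\infty$ at infinity. Its maximizer $Q$ satisfies $y-rQ=A\nabla\Lambda(Q)=f_{\mu_Q}$ on $S$. Put $f=f_{\mu_Q}$. Expanding the square shows that the primal objective at any $\mu'$ equals
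$$\Big(\langle Q,y\rangle-\frac r2\|Q\|^2-A\Lambda(Q)\Big)+\frac{\|f_{\mu'}-f\|_S^2}{2r}+A\,\mathrm{KL}(\mu'\|\mu_Q). \tag{8}$$
This proves (1) and uniqueness.

Since $Ar=\tau N$, the stationary law is proportional to $\exp(-\frac D{2Ar}\|f_D-y\|_S^2)\,\gamma^{\otimes D}$. By the same expansion, it is proportional to
$$e^{-X}\mu_Q^{\otimes D},\qquad X=\frac D{2Ar}\|f_D-f\|_S^2 .$$
Lemma 1 below gives $\|Q\|\le qP$, so $|g_Q|\le M:=qP^2$. Under $\mu_Q^{\otimes D}$,
$$\mathbb EX\le K_0:=\frac{AP^2(P+M^2)}{2r}.$$
By Jensen's inequality, the stationary law has density at most $e^{K_0}$ with respect to $\mu_Q^{\otimes D}$.

Under the product law, each entry $Y$ of $f_D-f$ is an average of $D$ independent centered variables of sub-Gaussian norm at most $CA(1+M)$. Applying (4) to $cDY^2/(A^2(1+M)^2)$ gives
$$\mathbb EY^2\le CA^2(1+M)^2(1+K_0)/D$$
under the stationary law. The same bound holds for the centered average of $AH$. Summing over the $P^3$ entries gives a polynomial $D_0$. ∎

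### A.2 Three estimates for the trained network

Write $Q,\mu,\nu,g,f$ for the objects associated with the solution of (1).

Call a dataset *regular* if each row and column of $S$ has between $n/2$ and $2n$ pairs, and each label occurs at most $2n$ times in $S$. By Chernoff's bound, regularity fails with probability smaller than any fixed power of $1/P$. This remains true after conditioning on the membership and label of one pair.

**Lemma 1.** *For every dataset, $\|Q\|^2/(2q)\le\mathcal V\le q|S|/2$. For a regular dataset and any unit vector $e\in\mathbb R^P$,*
$$\mathrm{KL}(\nu\|\gamma)\le\frac{qN}A,\qquad \mathbb E_\nu\langle e,g\rangle^2\le\frac n{Ar}.$$

*Proof.* Jensen's inequality and (7) give $\Lambda(Q')\ge k\|Q'\|^2/2$ for every array $Q'$. The dual formula then gives $\mathcal V\le q\|y\|_S^2/2\le q|S|/2$.

The explicit densities give $\mathrm{KL}(\mu\|\gamma)=2\,\mathrm{KL}(\nu\|\gamma)+\Lambda(Q)$. Hence
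$$\mathcal V=\frac r2\|Q\|^2+A\,\mathrm{KL}(\mu\|\gamma)\ge\frac{\|Q\|^2}{2q}+2A\,\mathrm{KL}(\nu\|\gamma).$$
This proves the lower bound on $\mathcal V$. It also proves the entropy bound, since $|S|\le2N$ for a regular dataset.

Finally, $\sum_{x\in S}\langle y_x,e\rangle^2\le2n$ by the bound on label counts. Thus
$$A\,\mathbb E_\nu\langle e,g\rangle^2=\langle Qe,fe\rangle=\langle Qe,ye\rangle-r|Qe|^2\le\frac{2n}{4r}.\qquad∎$$

Let $S'$ be either a regular training set or all of $\Omega^2$. For $x=(a,b)$, define
$$\psi_x^{S'}(h)=\sigma_h(x)-\operatorname*{avg}_{b':(a,b')\in S'}\sigma_h(a,b')-\operatorname*{avg}_{a':(a',b)\in S'}\sigma_h(a',b)+\operatorname*{avg}_{x'\in S'}\sigma_h(x'),$$
and put $\xi_x^{S'}=\big(\mathbb E_\nu(\psi^{S'}_x)^2-k\big)_+\le16$.

**Lemma 2.** *For any weights $s_x\ge0$,*
$$\sum_xs_x\xi_x^{S'}\le C\,\mathrm{KL}(\nu\|\gamma)^{1/2}\Big(\sum_as_{a\cdot}^2+\sum_bs_{\cdot b}^2\Big)^{1/2}+\frac Cn\,s_{\cdot\cdot}.$$

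*Proof.* The coefficient vector of $\psi_x^{S'}$ has total sum zero and squared norm at most $1+C/n$. The squares of its row and column sums add up to at most $C/n$. So (7) gives $\mathbb E_\gamma(\psi_x^{S'})^2\le k+C/n$.

Let $H$ be the sum of $s_x(\psi_x^{S'})^2$ over the pairs with $\xi_x^{S'}>0$. Put $n'=n$ if $S'$ is a training set, and $n'=P$ otherwise. Changing $u_a$ changes $H$ by at most
$$C\Big(s_{a\cdot}+\frac1{n'}\sum_{b:(a,b)\in S'}s_{\cdot b}+\frac{s_{\cdot\cdot}}P\Big),$$
and the symmetric bound holds for $v_b$. Each row and column of $S'$ has at most $2n'$ pairs. By Cauchy–Schwarz, the squares of these bounds therefore sum to at most $C(\sum_as_{a\cdot}^2+\sum_bs_{\cdot b}^2)$. Now apply (5). ∎

For a pair $x$, let $S^-=S\setminus\{x\}$ and $S^+=S\cup\{x\}$. Mark the corresponding solutions by $\pm$. Let $\xi^\pm$ be $\xi_x^{S^\pm}$ computed under $\nu^\pm$.

For uniform $x$, the outputs $f^-(x)$ and $f^+(x)$ have the test and training distributions. Given $x$, the array $f^-$ is independent of $y_x$.

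**Lemma 3 (Leave one out).** *If both datasets are regular, then*
$$|y_x-f^-(x)|\le(1+\Xi)\,\frac{|Q^+(x)|}q,\qquad \Xi=\frac mk(\xi^++\xi^-)+\frac Cn+\frac C{n\vartheta^2}.$$

*Proof.* Let $d=f^+-f^-$ and $J=\mathrm{KL}(\mu^+\|\mu^-)+\mathrm{KL}(\mu^-\|\mu^+)$. The exponential form of $\mu^\pm$ gives $AJ=\langle Q^+-Q^-,d\rangle$. Since $Q^+-Q^-=-d/r$ on $S^-$,
$$AJ+\frac1r\|d\|_{S^-}^2=\langle Q^+(x),d(x)\rangle. \tag{9}$$

Write $\psi_x^{S^-}=\sigma_h(x)+\sum_{x'\in S^-}\zeta_{x'}\sigma_h(x')$, where $|\zeta|^2\le C/n$. Choose a unit vector $e$ with $\langle e,d(x)\rangle=|d(x)|$, and put $\varphi=\langle e,w\rangle\psi_x^{S^-}$.

We have $|\psi_x^{S^+}-\psi_x^{S^-}|\le C/n$ and $\mathbb E_{\mu^\pm}[\langle e,w\rangle^2\mid h]=1+\langle e,g^\pm\rangle^2$. Lemma 1 therefore gives
$$\mathbb E_{\mu^\pm}\varphi^2\le v:=k+\xi^++\xi^-+\frac Cn+\frac{16n}{Ar}.$$
Applying (6) in both directions gives $|\mathbb E_{\mu^+}\varphi-\mathbb E_{\mu^-}\varphi|\le\sqrt{vJ}$. On the other hand,
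$$A(\mathbb E_{\mu^+}\varphi-\mathbb E_{\mu^-}\varphi)=|d(x)|+\sum_{x'\in S^-}\zeta_{x'}\langle e,d(x')\rangle .$$
By Cauchy–Schwarz and (9),
$$|d(x)|\le A\sqrt{vJ}+|\zeta|\,\|d\|_{S^-}\le(Av+r|\zeta|^2)^{1/2}\big(|Q^+(x)|\,|d(x)|\big)^{1/2}.$$
Thus $|d(x)|\le(Av+r|\zeta|^2)|Q^+(x)|$.

Now $y_x-f^-(x)=rQ^+(x)+d(x)$. The claim follows from $q(r+Ak)=1$, $qA=m/k$ and $qn/r\le1/(n\vartheta^2)$. ∎

### A.3 Proof of the signature-plus-lookup-table theorem

In this subsection constants may also depend on $\ell$ and $\vartheta$. Thus $A\asymp r\asymp1/q\asymp n$ and $\bar r\asymp P$. The dataset-dependent quantities below are bounded by a fixed power of $P$, so irregular datasets contribute negligibly to every expectation.

Lemmas 1 and 3 give $\mathbb E|y_x-f^\pm(x)|^2\le C$. Consequently
$$\mathbb E\|f\|^2\le CP^2. \tag{10}$$

Let $\bar\mu,\bar\nu,\bar g$ correspond to $\bar Q$. By the proof of Proposition 1, $\bar\mu$ minimizes
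$$\bar{\mathcal F}(\mu')=\frac{\|\Phi-f_{\mu'}\|^2}{2\bar r}+A\,\mathrm{KL}(\mu'\|\gamma).$$
Let $\mathsf R_i$ resample coordinate $i$ of $h$ from the standard Gaussian. On densities with respect to $\gamma$, it averages out that coordinate. These operators commute, contract $L^1(\gamma)$, and do not increase $\mathrm{KL}(\cdot\|\gamma)$.

**Lemma 4 (Regularity of the predictor).**

1. *The weights $s_x=1+|F_\Phi(x)|^2$ satisfy $s_x\le Cn$, $s_{a\cdot}\le CP$ and $s_{\cdot b}\le CP$.*
2. *For $0<\delta<1$, the law $\mu_\delta=\prod_i((1-\delta)I+\delta\mathsf R_i)\,\bar\mu$ satisfies $\|f_{\mu_\delta}-\bar f\|\le C\delta P$.*
3. *Let $\bar\varrho=d\bar\nu/d\gamma$ and $d_i=\|\bar\varrho-\mathsf R_i\bar\varrho\|_{L^1(\gamma)}$. Then $\sum_id_i\le CP/\sqrt n$.*

*Proof.* Comparing $\bar\mu$ with $\gamma$ gives $\|\Phi-\bar f\|\le P$ and
$$\mathrm{KL}(\bar\mu\|\gamma)=\mathrm{KL}(\bar\nu\|\gamma)+\tfrac12\mathbb E_{\bar\nu}|\bar g|^2\le CP/n. \tag{11}$$
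In particular $\|\bar f\|\le2P$ and $\|\bar Q\|\le C$.

Balance and Jensen's inequality give $\|\Phi\|_{\rm op}^2\le P$. Since $\bar Q=(\bar rI+AK_{\bar Q})^{-1}\Phi$, we get $\|\bar Q\|_{\rm op}\le CP^{-1/2}$. The last calculation in Lemma 1 gives $A\,\mathbb E_{\bar\nu}\langle e,\bar g\rangle^2\le P/(4\bar r)\le C$. Hence, for every scalar function $\varphi$,
$$|A\,\mathbb E_{\bar\nu}[\bar g\,\varphi]|^2\le Cn\,\mathbb E_{\bar\nu}\varphi^2. \tag{12}$$
Taking $\varphi=\sigma_h(x)$ gives $|\bar f(x)|^2\le Cn$.

After $u_a$ is resampled, the output at $(a,b)$ becomes $f_1(b)=A\,\mathbb E_{\bar\nu}[\bar g\,\sigma_1(v_b)]$. Put
$$\varphi=\sigma_1(v_b)-P^{-1}\sum_{a'}\sigma(u_{a'}+v_b).$$
Hoeffding's inequality, conditionally on $v_b$, gives $\mathbb E_\gamma e^{cP\varphi^2}\le2$. By (4) and (11), $\mathbb E_{\bar\nu}\varphi^2\le C/n$. By (12), $f_1(b)$ is within $C$ of the mean of $\bar f$ over column $b$. Thus $\sum_b|f_1(b)|^2\le CP$.

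The same bound holds for the output $f_2(a)$ obtained by resampling $v_b$. Resampling both coordinates gives $f_{12}=A\sigma_0\mathbb E_{\bar\nu}\bar g$. The same argument with $\varphi=\sigma_0-P^{-2}\sum_x\sigma_h(x)$, using bounded differences, shows $|f_{12}|\le C$. Part 2 now follows from
$$f_{\mu_\delta}(a,b)=(1-\delta)^2\bar f(a,b)+\delta(1-\delta)\big(f_1(b)+f_2(a)\big)+\delta^2f_{12}.$$

Resampling $u_a$ changes only row $a$ of the output and does not increase the entropy term. Minimality of $\bar\mu$ therefore gives
$$\sum_b|\Phi(a,b)-\bar f(a,b)|^2\le\sum_b|\Phi(a,b)-f_1(b)|^2\le CP .$$
The same holds for columns. Since $\Phi-F_\Phi=(\Phi-\bar f)/(1-\rho m)$, part 1 follows.

Finally, $\bar g$ has Lipschitz constant at most $C\sqrt P\,\|\bar Q\|_{\rm op}\le C$. The Gaussian $L^1$ Poincaré inequality gives
$$d_i\le C\|\partial_i\bar\varrho\|_{L^1(\gamma)}=C\,\mathbb E_{\bar\nu}|\langle\bar g,\partial_i\bar g\rangle|.$$
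Hence $\sum_id_i^2\le C\,\mathbb E_{\bar\nu}|\bar g|^2\le CP/n$, which implies part 3. ∎

Define
$$R(x)=q\mathbf 1_{x\in S}\big(y_x-F_\Phi(x)\big),\qquad Z=R-\bar Q,\qquad f^\circ=\bar f+AkZ .$$
Then $f^\circ=F_\Phi$ off $S$, and $f^\circ=my+(1-m)F_\Phi=y-rR$ on $S$. So $f^\circ$ is the claimed limit.

Since $\rho q=1/(\kappa P)$, we have $\mathbb ER=\bar Q$. The vectors $Z_x=Z(x)$ are thus independent and centered, with
$$|Z_x|^2\le Cn^{-2}s_x(\rho+\mathbf 1_{x\in S}),\qquad \mathbb E\|Z\|^2\le CP/n .$$

By part 1 of Lemma 4, each row or column sum of the weights $s_x(\rho+\mathbf 1_{x\in S})$ has mean at most $Cn$ and variance at most $Cn^2$. Lemmas 1 and 2 therefore give
$$\mathbb E\sum_xs_x(\rho+\mathbf 1_{x\in S})\,\xi_x^{S'}\le\frac{CN}{\sqrt n}\qquad\text{for }S'=S\text{ and }S'=\Omega^2. \tag{13}$$

We will compare $\mathbb E\mathcal V$ with
$$\mathcal V^\circ=\frac r2\,\mathbb E\|R\|^2+A\,\mathrm{KL}(\bar\mu\|\gamma)+\frac{Ak}2\,\mathbb E\|Z\|^2 .$$

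**Step 1: storing the lookup table.** Let $\varrho$ be the density of the $h$-marginal of $\mu_\delta$. For $x=(a,b)$, let $\varrho_x$ be its Gaussian average over $(u_a,v_b)$. By construction,
$$\varrho\ge\delta^2\varrho_x,\qquad \|\varrho-\varrho_x\|_{L^1(\gamma)}\le d_{u_a}+d_{v_b}.$$

Set $\omega_x(h)=\psi(u_a,v_b)\,\varrho_x(h)/\varrho(h)$. If $x'\ne x$, then $\varrho_x\sigma_h(x')$ does not depend on at least one of $u_a,v_b$. Since $\psi$ is centered in each variable,
$$\mathbb E_{\mu_\delta}[\omega_x\sigma_h(x')]=k\,\mathbf 1_{x=x'}.$$
Moreover,
$$\mathbb E_{\mu_\delta}\omega_x^2=k+\mathbb E_\gamma\Big[\psi^2\frac{\varrho_x}\varrho(\varrho_x-\varrho)\Big]\le k+16\delta^{-2}(d_{u_a}+d_{v_b}).$$

Draw $(h,w)\sim\mu_\delta$ and add $\Theta(h)=\sum_xZ_x\omega_x(h)$ to $w$. The resulting law has output exactly
$$f_{\mu_\delta}+AkZ=f^\circ+(f_{\mu_\delta}-\bar f).$$
By part 2 of Lemma 4, its expected loss term in (1) is at most $\frac r2\mathbb E\|R\|^2+C\delta P$.

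The shift increases the relative entropy by $\mathbb E_{\mu_\delta}[\langle w,\Theta\rangle+|\Theta|^2/2]$. The expectation of this increase over the data is $\frac12\sum_x\mathbb E|Z_x|^2\,\mathbb E_{\mu_\delta}\omega_x^2$. Parts 1 and 3 of Lemma 4 now give
$$\mathbb E\mathcal V\le\mathcal V^\circ+C\delta P+C\delta^{-2}Pn^{-1/2}\le\mathcal V^\circ+CPn^{-1/6}, \tag{14}$$
on choosing $\delta=n^{-1/6}$.

**Step 2: no cheaper storage is possible.** Let $\mathsf d_x$ record whether $x\in S$ and, if so, its label. Put $\hat\mu=\mathbb E\mu$ and $\mu_x=\mathbb E[\mu\mid\mathsf d_x]$. Let $I$ be the mutual information between the dataset and one neuron drawn from $\mu$. The $\mathsf d_x$ are independent, so
$$\mathbb E\,\mathrm{KL}(\mu\|\gamma)=\mathrm{KL}(\hat\mu\|\gamma)+I,\qquad I\ge\sum_x\mathbb E\,\mathrm{KL}(\mu_x\|\hat\mu).$$

Let $\Pi f(x)=A\,\mathbb E_\mu[w\,\psi_x^{\Omega^2}]$. This is $f$ with its row and column means subtracted and its overall mean added. Define
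$$\Delta_x=\mathbb E[\Pi f(x)\mid\mathsf d_x]-\mathbb E\,\Pi f(x),\qquad \Delta'_x=\mathbb E[f(x)\mid\mathsf d_x]-\mathbb Ef(x).$$
For any square-integrable random vector $Y$, Bessel's inequality gives $\sum_x\operatorname{Var}(\mathbb E[Y\mid\mathsf d_x])\le\mathbb E|Y|^2$. Apply this to each row mean, each column mean and the overall mean. By (10),
$$\sum_x\mathbb E|\Delta_x-\Delta'_x|^2\le C\,\mathbb E\|f\|^2/P\le CP. \tag{15}$$

Given $\mathsf d_x$, apply (6) to $\mu_x$, $\hat\mu$ and $\varphi=\langle e,w\rangle\psi_x^{\Omega^2}$, with $e$ a unit vector in the direction of $\Delta_x$. By Lemma 1, both second moments are at most
$$v_x=k+\mathbb E[\xi_x^{\Omega^2}\mid\mathsf d_x]+\mathbb E\,\xi_x^{\Omega^2}+C/n\ \in[k,C].$$
Therefore
$$A\,\mathrm{KL}(\mu_x\|\hat\mu)\ge\frac{|\Delta_x|^2}{2Av_x}=\langle Z_x,\Delta_x\rangle-\frac{Av_x}2|Z_x|^2+\frac{|\Delta_x-Av_xZ_x|^2}{2Av_x}.$$

By (13), $\sum_x\mathbb E[(v_x-k)|Z_x|^2]\le CPn^{-3/2}$. Together with (15), this lets us replace $v_x$ by $k$ and $\Delta_x$ by $\Delta'_x$. Also $\mathbb E\langle Z,f^\circ\rangle=Ak\,\mathbb E\|Z\|^2$. Summing over $x$ gives
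$$AI\ge\mathbb E\langle Z,f-f^\circ\rangle+\frac{Ak}2\mathbb E\|Z\|^2+\frac cn\sum_x\mathbb E|\Delta'_x-AkZ_x|^2-\frac{CP}{\sqrt n}.$$

The other two terms of the free energy satisfy exact identities:
$$
\begin{aligned}
\frac{\|y-f\|_S^2}{2r}&=\frac r2\|R\|^2-\langle R,f-f^\circ\rangle+\frac{\|f-f^\circ\|_S^2}{2r},\\
A\,\mathrm{KL}(\hat\mu\|\gamma)&=A\,\mathrm{KL}(\bar\mu\|\gamma)+\mathbb E\langle\bar Q,f-f^\circ\rangle+A\,\mathrm{KL}(\hat\mu\|\bar\mu).
\end{aligned}
$$
Add the three relations in expectation. The linear terms cancel because $R=\bar Q+Z$. Comparing with (14) and multiplying by $n$ yields
$$\mathbb E\|f-f^\circ\|_S^2+\sum_x\mathbb E|\Delta'_x-AkZ_x|^2+nA\,\mathrm{KL}(\hat\mu\|\bar\mu)\le CNn^{-1/6}. \tag{16}$$
The first term gives the training claim for $f$.

**Step 3: unseen pairs.** The $x$-th summand in (16) is the variance of $\mathbb E[(f-f^\circ)(x)\mid\mathsf d_x]$. It is at least $\rho(1-\rho)$ times the squared difference between the conditional means given $x\in S$ and $x\notin S$. The first term in (16) controls the mean given $x\in S$. Hence
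$$P^{-2}\sum_x|\mathbb Ef^-(x)-F_\Phi(x)|^2\le Cn^{-1/6},\qquad \|\mathbb Ef-\bar f\|^2\le CP^2n^{-1/6}. \tag{17}$$

Now let $x$ be uniform. Since $Q-R=(f^\circ-f)/r$ on $S$, (16) gives
$$\mathbb E\big|Q^+(x)/q-(y_x-F_\Phi(x))\big|^2\le Cn^{-1/6}.$$
The factor $\Xi$ in Lemma 3 is bounded, and (13) gives $\mathbb E[s_x\Xi]\le Cn^{-1/2}$. So Lemma 3 implies
$$\mathbb E|y_x-f^-(x)|^2\le\mathbb E|y_x-F_\Phi(x)|^2+Cn^{-1/12}.$$
Since $f^-$ is independent of $y_x$ given $x$, the left side equals
$$\mathbb E|y_x-F_\Phi(x)|^2+\mathbb E|f^-(x)-F_\Phi(x)|^2-\frac2{P^2}\sum_x\big\langle\Phi(x)-F_\Phi(x),\ \mathbb Ef^-(x)-F_\Phi(x)\big\rangle .$$
The last term is $O(n^{-1/12})$ by (17). This proves the test claim for $f$. Proposition 1 transfers both claims to $f_D$. ∎

### A.4 Proof of the phase diagram

We first construct a family of neuron laws, which is also used in Appendix A.5. Since $k>0$, there are functions $p_1,p_2$, bounded by $1$ and of Gaussian mean zero, with
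$$c_\sigma:=\mathbb E[p_1(u)p_2(v)\sigma(u+v)]\ne0 .$$
Indeed, such products span a dense subspace of the functions centered in each variable.

For $\phi,\phi'\in[-1,1]^\Omega$, let $\pi_{\phi,\phi'}$ have density
$$\prod_a(1+\phi_ap_1(u_a))\prod_b(1+\phi'_bp_2(v_b))\le4^P$$
with respect to $\gamma$. Then
$$\frac14\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\mathbb E_{\pi_{\epsilon\phi,\epsilon'\phi'}}\sigma_h(a,b)=c_\sigma\phi_a\phi'_b. \tag{18}$$

Put $g_0=T^\top\sigma_h/P$ and $G=|g_0|$. Coordinate $c$ of $g_0$ is the mean of $\sigma_h$ on $\{a+b=c\}$ minus its overall mean. Parseval's identity gives $G^2=P\mathcal G\le P$. The row and column sums of $T$ vanish, so (7) gives $\mathbb E_\gamma G^2=k(1-1/P)$.

**Lemma 5.** *Under $\gamma$, $G^2\to k$ in probability. There are constants $c,c_1,c_2>0$ such that*
$$\gamma(G^2\ge c_1P)\ge c\,4^{-P},\qquad \gamma(G>s)\le e^{-c_2s\sqrt P}\quad\text{for }s\ge\sqrt2 .$$

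*Proof.* Take $\phi=\phi'=\operatorname{Re}\chi$ for a nontrivial character $\chi$. Then $T^\top(\phi\otimes\phi')/P$ equals $\frac12\operatorname{Re}\chi$ in odd characteristic and $\chi$ in characteristic two. Its norm is at least $\sqrt{P/8}$.

By (18), one of the four tilted laws has $\mathbb EG\ge|c_\sigma|\sqrt P/3$. Since $G\le\sqrt P$, that law gives probability at least $|c_\sigma|/6$ to $\{G\ge|c_\sigma|\sqrt P/6\}$. Its density is at most $4^P$, which proves the lower bound.

Let $\mathsf J$ be the Jacobian of $g_0$, and let $\mathsf J_a=\partial g_0/\partial u_a$. The quantity $P\langle\mathsf J_a,\mathsf J_{a'}\rangle$ is the empirical covariance, over $c$, of $\sigma'(u_a+v_{c-a})$ and $\sigma'(u_{a'}+v_{c-a'})$. It is bounded.

For $a\ne a'$, its mean given $u$ is $O(1/P)$, and changing one $v_b$ changes it by $O(1/P)$. By the Efron–Stein inequality, its second moment is $O(1/P)$. Thus $\mathbb E\sum_{a,a'}\langle\mathsf J_a,\mathsf J_{a'}\rangle^2\le C/P$. The same holds for derivatives in $v$, so
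$$\mathbb E_\gamma\|\mathsf J\|_{\rm op}^4\le C/P .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}G\to0$, and hence $G^2\to k\le1$ in probability.

It follows that $\mathcal B=\{G\le1.1,\ \|\mathsf J\|_{\rm op}\le CP^{-1/4}\}$ has Gaussian measure at least $1/2$. For a displacement of length $\delta$, each coordinate of $g_0$ has Taylor remainder at most $C\delta^2/P$. Within distance $\delta$ of $\mathcal B$, therefore,
$$G\le1.1+CP^{-1/4}\delta+C\delta^2/\sqrt P\le1.2+C'\delta^2/\sqrt P .$$
By Gaussian isoperimetry, the complement of this neighborhood has measure at most $e^{-\delta^2/2}$. This gives the upper tail. ∎

**The threshold constant.** Put $\bar\beta^2=3/c_1$. Fix $0<c_0<c_1$ with $4\bar\beta^2\sqrt{c_0}\le c_2$, and let $\mathcal C=\{G^2>c_0P\}$.

Lemma 5 gives $0<\gamma(\mathcal C)<1$, so (3) has a unique solution. Its lower bound gives $\beta_P\le\bar\beta$, since $3/2>\log4$. Integrating its upper tail gives
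$$\mathbb E_\gamma\big[e^{c_2\sqrt P\,G/2}\mathbf 1\{G^2>2\}\big]\to0. \tag{19}$$
Since $G\le\sqrt P$, this implies $\beta_P^2\ge c_2$.

Define
$$\Gamma(\beta,\eta)=\log\mathbb E_\gamma\exp\Big(\frac{(\beta^2+\eta\mathbf 1_{\mathcal C})G^2}2\Big)-\frac{\beta^2}2\mathbb E_\gamma G^2 .$$
For fixed $\delta>0$, we claim that
$$\Gamma(\beta,\eta)\to0\quad\text{uniformly over }|\beta|\le2\bar\beta,\ \ \beta^2+\eta\le\beta_P^2-\delta. \tag{20}$$
To see this, split the expectation into three regions. The region $G^2\le2$ contributes $e^{\beta^2k/2}+o(1)$ by Lemma 5. The region $2<G^2\le c_0P$ contributes $o(1)$ by (19) and the choice of $c_0$. The region $\mathcal C$ contributes at most $e^{-\delta c_0P/2}$ by (3).

In the other direction, (3) gives, for $|\beta|\ge\beta_P+\delta$,
$$\Gamma(\beta,0)\ge\tfrac12(\beta^2-\beta_P^2)c_0P-\tfrac12\beta^2\ge c_\delta P. \tag{21}$$

**The outputs.** Program (2) is invariant under
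$$(a,b,c)\mapsto(sa+a_0,\ sb+b_0,\ sc+a_0+b_0),\qquad s\ne0 .$$
These maps have two orbits on triples, according to whether $c=a+b$. The maximizer is unique, and $\bar Q\mathbf 1=0$ because $\Phi\mathbf 1=0$. Hence $\bar Q=\beta T/P$ for a scalar $\beta$, and $F_\Phi=(1-\alpha-\kappa\beta)T$.

Since $\|T\|^2=P(P-1)$, the objective in (2), divided by $P-1$, is
$$j(\beta)-\frac A{P-1}\Gamma(\beta,0),\qquad j(\beta)=(1-\alpha)\beta-\frac\kappa2\beta^2 .$$
Here $\Gamma(\beta,0)\ge0$, $A\le CP$ and $A\to\infty$. By (20), the penalty tends to zero uniformly on $|\beta|\le\beta_P-\delta$. By (21), it tends to infinity uniformly on $|\beta|\ge\beta_P+\delta$.

Since $j$ is strongly concave, the maximizer is $\beta_*+o(1)$ and the maximum is $j(\beta_*)+o(1)$, where
$$\beta_*=\min\{\beta_P,(1-\alpha)/\kappa\}.$$
Thus $F_\Phi=(t+o(1))T$, and Theorem 1 gives both output formulas.

**The Fourier neurons.** Apply the analogue of (8) for $\bar{\mathcal F}$, together with (16) and (17). This gives $\bar{\mathcal F}(\hat\mu)/(P-1)=j(\beta_*)+o(1)$.

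Put $\mathcal M=\frac A{P-1}\mathbb E_{\hat\mu}[G^2\mathbf 1_{\mathcal C}]$. Apply (4) to $H=\beta\langle w,g_0\rangle+\frac\eta2G^2\mathbf 1_{\mathcal C}$, and use
$$\frac{\|\Phi-f_{\hat\mu}\|^2}{2\bar r}\ge\langle Q',\Phi-f_{\hat\mu}\rangle-\frac{\bar r}2\|Q'\|^2,\qquad Q'=\beta T/P .$$
The result is
$$\frac{\bar{\mathcal F}(\hat\mu)}{P-1}\ge j(\beta)+\frac\eta2\mathcal M-\frac A{P-1}\Gamma(\beta,\eta).$$

For a small fixed $\iota\ne0$, choose $\beta=\beta_*-\iota$ and $\eta=\beta_P^2-\iota^2-\beta^2$. Then (20) applies. Since $j'(\beta_*)=t$,
$$\big(\beta_P^2-\beta_*^2+2\beta_*\iota-2\iota^2\big)\,\mathcal M\le2t\iota+\kappa\iota^2+o(1).$$
If $t>0$, then $\beta_*=\beta_P$, and the two signs of $\iota$ give $\mathcal M=t/\beta_P+O(|\iota|)+o(1)$. If $t=0$, positive $\iota$ gives $0\le\mathcal M\le O(\iota)+o(1)$.

Let $\iota\to0$. Since $G^2=P\mathcal G$, the claim follows from Proposition 1 with $H=\mathcal G\mathbf 1_{\mathcal C}$. ∎

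### A.5 Proof of benign overfitting

Constants again depend only on $\sigma$. Lemma 1 gives $\|y-f\|_S^2=r^2\|Q\|^2\le(1-m)^2|S|$. Since $1-m\le\ell$, the training bound follows from Proposition 1.

**The free energy bounds the test risk.** Apply Lemma 2 with weights $\mathbf 1_{x\in S}/N$ and with weights $P^{-2}$. On regular datasets, Lemma 1 gives
$$m^2\,\mathrm{KL}(\nu\|\gamma)/P\le m^2qn/A=mkq^2n\le1/(n\vartheta^2).$$
Set $\Xi=0$ when either dataset in Lemma 3 is irregular. Then $\mathbb E\,\Xi\le C\varepsilon$, where $\varepsilon=(\vartheta\sqrt n)^{-1}+n^{-1}$.

Since $(1+\Xi)^{-2}\ge1-2\Xi$, Lemmas 3 and 1 give
$$\mathbb E\min\{36,|y_x-f^-(x)|^2\}\le\frac{\mathbb E\|Q\|^2}{q^2N}+C\varepsilon\le\frac{2\,\mathbb E\mathcal V}{qN}+C\varepsilon .$$

Let $\mathsf v=\mathbb E|y_x-\Phi(x)|^2\le1$ be the Bayes risk. Condition on $x$ and $f^-$. If $|f^-(x)-\Phi(x)|\le4$, the truncation at $36$ is inactive and the bias–variance identity applies. Otherwise $|y_x-f^-(x)|^2\ge4$, which exceeds the label variance plus one. Combining the two cases,
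$$\mathsf v+\mathbb E\min\{1,|f^-(x)-\Phi(x)|^2\}\le\frac{2\,\mathbb E\mathcal V}{qN}+C\varepsilon. \tag{22}$$

**The signature bounds the free energy.** Take a decomposition $F=\sum_j\phi_j\otimes\phi'_j\otimes c_j$ with $\sum_j|c_j|=B\sqrt P>0$. We may assume $\kappa B\le1/2$ and $\|F-\Phi\|\le P$, since otherwise the claimed bound is trivial. The hypothesis $n\vartheta^2\ge1$ gives $1/A\le\kappa$. So $p=B/A$ satisfies $p\le\kappa B\le1/2$.

Choose $j$ with probability proportional to $|c_j|$, and choose independent uniform signs $\epsilon,\epsilon'$. Draw $h\sim\pi_{\epsilon\phi_j,\epsilon'\phi'_j}$ and put
$$\omega=\epsilon\epsilon'\frac{\sqrt P\,c_j}{c_\sigma|c_j|}.$$
By (18), $\mathbb E[\sigma_h\omega^\top]=F/B$. The law $\pi$ of $h$ has $\mathrm{KL}(\pi\|\gamma)\le P\log4$.

Apply (4) to $H=|g_{Q'}|^2/2$ and the law $(1-p)\gamma+p\pi$. On the first component use (7). On the second use $|g_{Q'}|^2/2\ge\langle g_{Q'},\omega\rangle-|\omega|^2/2$. For every array $Q'$, this gives
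$$A\Lambda(Q')\ge(1-p)\frac{Ak}2\|Q'\|^2+\langle Q',F\rangle-CBP .$$
The dual formula in (1) now yields
$$\mathcal V\le\frac q{2(1-p)}\|y-F\|_S^2+CBP .$$
Take expectations and use $P/(qN)=\kappa$ and $p\le\kappa B$:
$$\frac{2\,\mathbb E\mathcal V}{qN}\le\mathsf v+\frac{\|F-\Phi\|^2}{P^2}+C\kappa B .$$

The Bayes risk cancels against (22). Taking the infimum over $F$ and its decompositions proves the test bound for $f$. The function $\min\{1,|\cdot|^2\}$ is $2$-Lipschitz, so Proposition 1 transfers the bound to $f_D$ at a cost $O(1/P)$.

For the final assertion, take $F=\Phi$. The stated parameters give $\kappa B\le2s^{1/5}$, $(\vartheta\sqrt n)^{-1}=s^{1/5}$ and $\ell^2=s^{2/5}$. ∎
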